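# A Short Proof that Latent Confounders Induce Triangles in BIC-Optimal DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure of a causal Bayesian network is often learnt by maximizing a score over directed acyclic graphs (DAG). Such graphs contain only observed variables, but hidden common causes leave traces in them. Gonzales and Valizadeh showed that, on large discrete datasets, a latent confounder forces triangles into every DAG maximizing the BIC score. Their proof obtains the three sides of a triangle one after another, the last through a case analysis on directed paths. This paper proves their result in full by one score comparison that applies to all three sides. The only tools are the law of large numbers and the fact that conditioning reduces entropy.

## 1 Introduction

A causal Bayesian network describes random variables by a DAG whose arcs point from direct causes to their effects. Two families of methods learn this graph from observations. Constraint-based methods test conditional independences, whereas score-based methods look for the DAG that best fits the data according to a criterion such as BIC.

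In applications, two measured variables may have an unmeasured common cause, called a *latent confounder*. A search over the measured variables cannot return this node, and compensates with additional arcs. Gonzales and Valizadeh [7] exploit these arcs to locate confounders. Their algorithm rests on their main theorem [7, Proposition 1]: asymptotically, the two children of a confounder are joined by an arc $A\to B$ in any BIC-optimal DAG, and they form a clique with every observed true parent of $A$.

Here we give a simpler proof of this theorem. The original proof adds one arc to the optimal DAG, and must therefore work out which parents the head of that arc already has. We instead give a node *all* its predecessors in a topological order as parents. The conditioning sets then depend on the order alone, and the three sides become instances of the same argument.

Section 2 fixes notation and reviews earlier work. Section 3 explains the idea and states the results, and Section 4 compares the proof with earlier arguments. Section 5 concludes. The proofs are in Appendix A.

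## 2 Bayesian Networks, Scores and Orderings

Sets of variables are written in bold. Let $\mathbf X$ be a finite set of random variables with finite domains and joint distribution $P^*$. It is partitioned into observed variables $\mathbf X_O$ and hidden variables $\mathbf X_H$. We write $\mathrm{Pa}_G(Y)$ for the parents of $Y$ in a DAG $G$. Every DAG has a *topological order*, i.e., a total order $\prec$ such that $X\prec Y$ for each arc $X\to Y$.

**Definition 1 (Active trails, perfect maps).** A *trail* of a DAG is a sequence of nodes in which consecutive nodes are adjacent. An interior node is a *collider* if both of its arcs on the trail point to it. A trail between $X$ and $Y$ is *active* given $\mathbf Z\subseteq\mathbf X\setminus\{X,Y\}$ if each collider belongs to $\mathbf Z$ or has a descendant in $\mathbf Z$, and no other interior node belongs to $\mathbf Z$. A DAG $G^*$ over $\mathbf X$ is a *perfect map* of $P^*$ if, for all disjoint $\mathbf U,\mathbf V,\mathbf Z$, the sets $\mathbf U$ and $\mathbf V$ are dependent given $\mathbf Z$ exactly when some trail between them is active given $\mathbf Z$.

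Records are drawn independently from $P^*$. Dataset $\mathcal D_N$ consists of the first $N$ records, with the hidden values erased.

**Definition 2 (BIC).** The score of a DAG $G$ over $\mathbf X_O$ is $\sum_{Y\in\mathbf X_O} S_N(Y\mid \mathrm{Pa}_G(Y))$, where

$$
S_N(Y\mid\mathbf W)=\sum_{y,\mathbf w}N_{y\mathbf w}\log\frac{N_{y\mathbf w}}{N_{\mathbf w}}-\frac{\log N}{2}\dim(Y\mid\mathbf W).
$$

Here $N_{y\mathbf w}$ and $N_{\mathbf w}$ are counts in $\mathcal D_N$, and terms with $N_{y\mathbf w}=0$ vanish. The constant $\dim(Y\mid\mathbf W)$ is the number of free parameters of a conditional probability table for $Y$ given $\mathbf W$.

Let $\varphi(t)=t\log t$, with $\varphi(0)=0$. Conditional entropy under $P^*$ is

$$
H(Y\mid\mathbf W)=\sum_{\mathbf w}\varphi(P^*(\mathbf w))-\sum_{y,\mathbf w}\varphi(P^*(y,\mathbf w)).
$$

This is a continuous function of the distribution, since $\varphi$ is continuous on $[0,1]$. The sum in $S_N(Y\mid\mathbf W)$ is $-N$ times the same function evaluated at the empirical frequencies.

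We use one textbook inequality [4, Section 2.6]. For disjoint $\{Y\},\mathbf U,\mathbf W$,

$$
H(Y\mid\mathbf W\cup\mathbf U)\le H(Y\mid\mathbf W),\quad\text{with equality iff } Y\perp\!\!\!\perp\mathbf U\mid\mathbf W. \tag{1}
$$

Indeed, the gap is the Kullback–Leibler divergence between $P^*(y,\mathbf u,\mathbf w)$ and $P^*(y\mid\mathbf w)P^*(\mathbf u,\mathbf w)$.

The traces left by hidden variables have been studied in several settings. Elidan et al. [5] use densely connected parts of a learnt network to propose hidden variables. The GFCI algorithm of Ogarrio et al. [9] starts from a score-based graph and removes the extra adjacencies by independence tests. Ramsey et al. [10] illustrate this with the same triangle as the one considered here. For linear Gaussian models, Ghosh et al. [6] give a correlation threshold beyond which an arc between two confounded variables is favoured.

Our proof borrows three classical ideas. Conditioning a pair of nodes on all other predecessors of the later one comes from the construction of DAGs from orderings by Verma and Pearl [13], in the form used by Raskutti and Uhler [11]. That parent sets can be changed independently once an order is fixed was observed by Buntine [1] and by Cooper and Herskovits [3], and underlies ordering-based search [12]. Finally, reading the likelihood as an entropy and comparing with a larger model is standard in the analysis of BIC [8, Chapter 18], and is also done in [7]. Our contribution is the short proof obtained by combining them.

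## 3 Latent Triangles from a Single Score Comparison

Figure 1 shows the idea. On the left is a trail of the generating DAG $G^*$, with $L$ hidden. Fix a topological order of the *learnt* DAG $G$, and call $A$ the earlier child of $L$. The only collider of the trail is $A$. It matters only for the pair $\{B,C\}$, and it precedes the later member of that pair because it precedes $B$. So any two of $A,B,C$ are dependent given the other predecessors of the later one. The later node therefore loses information unless the earlier one is among its parents.

```
    C       L                  C ≺ A ≺ B
     ↘     ↙ ↘                 A ≺ C ≺ B
        A     B                A ≺ B ≺ C

   a) trail of G*          b) possible orders in G
```

*Figure 1. In each order, $A$ precedes the later of $B$ and $C$. The three orders give the triangles of Types 1, 2 and 3 of [7]. The proof does not need to distinguish them.*

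**Proposition 1** (Gonzales and Valizadeh [7]). *Let $G^*$ be a perfect map of $P^*$ in which each hidden node is parentless and has exactly two children, both observed. Almost surely, there is an $N_0$ such that the following holds for all $N\ge N_0$, all DAGs $G$ over $\mathbf X_O$ maximizing the BIC score on $\mathcal D_N$, and all $L\in\mathbf X_H$.*

*The two children of $L$ are adjacent in $G$. If they are named so that the arc is $A\to B$, then $\{A,B,C\}$ is a clique of $G$ for every $C\in\mathrm{Pa}_{G^*}(A)\cap\mathbf X_O$.*

The statement in [7] leaves the mode of convergence implicit. The almost sure form above implies that the conclusion also holds with probability tending to one. That statement further assumes that $A$ and $B$ both have an observed parent, which we do not need. The proof allows zero probabilities in $P^*$, and works for any nodewise penalty of size $o(N)$.

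The same argument handles longer trails. For instance, it proves the adjacencies around Type 3 triangles that are derived informally in [7, Figure 4].

**Proposition 2.** *In the setting of Proposition 1, let $C$ and $D$ be observed parents in $G^*$ of $A$ and $B$ respectively, with $A,B,C,D$ distinct. If $N\ge N_0$ and $G$ contains $A\to B\to C$, then $D$ is adjacent in $G$ to both $B$ and $C$.*

## 4 Comparison with Earlier Arguments

The proof in [7] starts from a lemma: if an arc $X\to Y$ can be added to the optimal DAG $G$, then $X$ and $Y$ are independent given $\mathrm{Pa}_G(Y)$. To use it for the pair $\{B,C\}$, one must show that $A$ lies in this unknown parent set. This requires the other two sides first, then a case distinction on directed paths between $B$ and $C$, and in one case the orientation of the arc between $A$ and $C$. None of these steps remains in our proof.

| | Proof in [7] | Appendix A |
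|---|---|---|
| Conditioning set | learnt parents | predecessors in an order |
| Uses of the score comparison | four separate ones | one, for an arbitrary pair |
| Side $BC$ relies on the other sides | yes | no |
| Case analysis on directed paths | yes | no |

One could also start from the consistency of BIC [2], which shows that the observed distribution eventually factorizes according to $G$. One would then derive independences from separations in $G$ and contradict them in $G^*$. That route passes through a consistency theorem and the Markov properties of the learnt graph. Appendix A uses neither: the two inequalities in (3) lead directly from a missing arc to a better score.

Our comparison may add several arcs at once. This is legitimate for the maximizers that Proposition 1 concerns. The argument of [7] also applies to graphs that are merely optimal under single arc additions.

## 5 Conclusion and Perspectives

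The triangles of [7] have a single cause. A BIC-optimal DAG cannot omit a predecessor that carries information beyond the other predecessors, and the trail through the confounder supplies such information for each pair of its observed nodes. A natural next step is to use longer trails, as in Proposition 2, to design detection rules for confounders that share children.

# Supplementary Material

## A Proofs

**Proof of Proposition 1.** By the strong law of large numbers, the empirical frequencies converge almost surely to their probabilities. Entropy is continuous and the penalty is $o(N)$, so $S_N(Y\mid\mathbf W)/N\to-H(Y\mid\mathbf W)$. There are finitely many pairs $(Y,\mathbf W)$. Hence, almost surely, there is an $N_0$ such that

$$
H(Y\mid\mathbf W')<H(Y\mid\mathbf W)\ \Longrightarrow\ S_N(Y\mid\mathbf W')>S_N(Y\mid\mathbf W) \tag{2}
$$

for all $N\ge N_0$, $Y\in\mathbf X_O$ and $\mathbf W,\mathbf W'\subseteq\mathbf X_O\setminus\{Y\}$.

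Let $G$ be a maximizer for such an $N$. Fix a topological order $\prec$ of $G$ and name the children of $L$ so that $A\prec B$. Let $T$ be the trail $A\leftarrow L\to B$ of $G^*$, or its extension $C\to A\leftarrow L\to B$ by any observed parent $C\ne B$ of $A$. It suffices to show that $G$ contains $X\to Y$ for any two observed nodes $X\prec Y$ of $T$. This gives the arc $A\to B$ and all the required cliques (for $C=B$, the clique is just $\{A,B\}$).

Put $\mathbf Z=\{V\in\mathbf X_O: V\prec Y\}\setminus\{X\}$. The part of $T$ between $X$ and $Y$ can have only $L$ and $A$ as interior nodes. The non-collider $L$ is hidden, so $L\notin\mathbf Z$. The collider $A$ is interior only if $\{X,Y\}=\{B,C\}$, and then $A\prec B\preceq Y$ gives $A\in\mathbf Z$. This part of $T$ is thus active given $\mathbf Z$. Since $G^*$ is a perfect map, $X$ and $Y$ are dependent given $\mathbf Z$.

If $X\to Y$ were not in $G$, we would have $\mathrm{Pa}_G(Y)\subseteq\mathbf Z$, and (1) would give

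$$
H(Y\mid\mathbf Z\cup\{X\})\;<\;H(Y\mid\mathbf Z)\;\le\;H(Y\mid\mathrm{Pa}_G(Y)). \tag{3}
$$

Replace the parent set of $Y$ by $\mathbf Z\cup\{X\}$. All arcs still follow $\prec$, so the result is a DAG. Only the score term of $Y$ changes, and by (2) and (3) it strictly increases. This contradicts the maximality of $G$. ∎

**Proof of Proposition 2.** Any topological order of $G$ has $A\prec B\prec C$. Write either of the pairs $\{B,D\}$ and $\{C,D\}$ as $X\prec Y$, and define $\mathbf Z$ as above. For the first pair, the trail $B\leftarrow D$ of $G^*$ is active given $\mathbf Z$. For the second, $C\to A\leftarrow L\to B\leftarrow D$ is active, because $L\notin\mathbf Z$ and $A\prec B\prec C\preceq Y$ puts both colliders in $\mathbf Z$. So $X$ and $Y$ are dependent given $\mathbf Z$, and the last paragraph of the preceding proof shows that $G$ contains $X\to Y$. ∎
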